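\documentclass[journal,twoside,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PASE}{P_\text{ASE}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\tilde{\boldsymbol{Z}}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}

\title{A Short Proof of a Capacity Lower Bound for a\\Nonlinear Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-memory Gaussian noise (GN) model represents a nonlinear fiber link by additive Gaussian noise whose variance is set by the energy of the nearby input symbols. Agrell, Alvarado, Durisi, and Karlsson bounded its capacity from below by evaluating two differential entropies and invoking the capacity formula for information-stable channels. Here, the same bound is obtained from a single likelihood ratio, by means of Markov's inequality and the law of large numbers. The proof covers every finite memory, every amplitude distribution allowed by the power budget, and the exact per-codeword power constraint. It requires only that the bound be well defined, which is automatic when the amplifier noise power is positive. No entropy identity and no coding theorem is quoted.
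\end{abstract}

\section{Introduction}\label{Sec:Introduction}

In a long coherent fiber link without inline dispersion compensation, the distortion caused by the Kerr effect resembles additive Gaussian noise. The \emph{GN model} \cite{splett93,poggiolini11} takes the variance of this noise to be cubic in the average transmit power. Its capacity therefore rises to a peak and then falls to zero as the power grows.

Agrell \emph{et al.} \cite{agrell14} replaced the average power by the empirical power in a sliding window, which gives the \emph{finite-memory GN model}. Their main result \cite[Theorem~3]{agrell14} is a family of lower bounds on its capacity, indexed by a constant amplitude and an arbitrary amplitude distribution. Evaluating these bounds numerically, they found that the decay at high power disappears.

The proof in \cite[Appendix~D]{agrell14} starts from the multiletter capacity formula for information-stable channels \cite{verdu94}. It reduces the information rate to the mutual information of one block and splits the latter into two differential entropies. One of these is the entropy of a Gaussian vector \cite[Theorem~8.4.1]{cover06}. The other is converted into an entropy of squared magnitudes by an identity of Lapidoth and Moser \cite[eq.~(320)]{lapidoth03}. Finally, the density of the squared magnitudes is obtained by transforming noncentral chi-square variables.

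In this paper, the theorem is proved without any of these four tools. The starting point is that the function appearing in the bound is the Gaussian channel kernel averaged over the input, as one sees by expanding a square. The kernel divided by this function is thus a likelihood ratio. It has mean one for a wrong codeword, and the mean of its logarithm for the right codeword is, per symbol, the claimed bound. These two facts take a few lines to check and replace the entire entropy calculation. They also give a code directly, so the capacity formula is not needed either. The only proviso, which is implicit in \cite{agrell14}, is that the bound be well defined. This always holds if the amplifier noise power is positive.

The ingredients of the argument are classical. Achievability proofs that compare a likelihood ratio with a threshold go back to Feinstein \cite{feinstein54} and Shannon \cite{shannon57}; see \cite{polyanskiy10} for a modern account. Shannon \cite{shannon59} also introduced the device of lengthening codewords to give them equal energy. Agrell \cite{agrell15} used it in his study of monotonic capacity--cost functions, and Yousefi and Kschischang \cite{yousefi14} discussed such monotonicity for channels with finite memory. That a uniform phase turns a Gaussian density into a Bessel function is familiar from the analysis of ring constellations \cite{blachman53,ghozlan10}. The input process, and the observation that it makes the channel act separately on each block, are taken from \cite{agrell14}. Our contribution is the shorter route to their theorem.

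The closest later work is by Shenoy and Sharma \cite{shenoy17}, who derived a closed-form bound for the same model using Gaussian inputs and an auxiliary channel. They report that it exceeds the curves in \cite{agrell14} when the memory is nonzero. Their derivation also starts from the formula for information-stable channels, and the comparison is numerical, so it is not a proof of \cite[Theorem~3]{agrell14}. We know of no earlier proof of that theorem other than the original.

Sec.~\ref{Sec:Model} specifies the channel, Sec.~\ref{Sec:Capacity} states the bound, and Sec.~\ref{Sec:Conclusions} compares the two derivations. The complete proof is in the Appendix.

\emph{Notation:}
Boldface marks vectors, $\|\cdot\|$ is the Euclidean norm, and $\E[\cdot]$ is expectation. For a complex vector $\by$, we write $|\by|^2$ for the vector with entries $|y_k|^2$. The modified Bessel function of the first kind and order zero is
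\begin{align}\label{eq:bessel}
I_0(z) \triangleq \frac{1}{2\pi}\int_0^{2\pi} e^{z\cos\phi}\,\mathrm{d}\phi .
\end{align}

\section{Channel Modeling: The Finite-Memory GN Model}\label{Sec:Model}

Fix an integer $N\ge0$, the one-sided memory, and let $L\triangleq 2N+1$. For complex inputs $x_k$, the outputs of the model in \cite[Sec.~II-D]{agrell14} are
\begin{align}\label{eq:channel}
Y_k = x_k + \tilde Z_k\sqrt{\rho\Biggl(\sum_{i=k-N}^{k+N}|x_i|^2\Biggr)},\quad k\in\mathbb{Z},
\end{align}
where
\begin{align*}
\rho(a)\triangleq \PASE+\eta\,(a/L)^3 .
\end{align*}
The variables $\tilde Z_k$ are independent and identically distributed (i.i.d.), circularly symmetric complex Gaussian with unit variance, and independent of the input. The constant $\PASE\ge0$ is the power of the amplified spontaneous emission noise, and $\eta\ge0$ measures the nonlinear interference.

\section{Channel Capacity}\label{Sec:Capacity}

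We first recall the operational definition of capacity, then state the bound, and finally look at two special cases.

\subsection{Preliminaries}\label{Sec:Capacity:Prel}

As in \cite[Sec.~IV-A]{agrell14}, a code of length $n$ and size $M$ consists of a decoder and $M$ codewords in $\mathbb{C}^n$, each of which satisfies
\begin{align}\label{eq:power}
\sum_{k=1}^n |x_k|^2 = nP .
\end{align}
Let $M^*(n,\epsilon)$ be the supremum of the sizes of such codes with average error probability at most $\epsilon$. The capacity, in bit/symbol, is
\begin{align*}
C \triangleq \lim_{\epsilon\to0}\,\liminf_{n\to\infty}\frac{\log_2 M^*(n,\epsilon)}{n}.
\end{align*}
The lower limit spares us from assuming that the limit in $n$ exists. The inputs before time $1$ and after time $n$ may be fixed in any way, since our decoder reads no output that depends on them.

\subsection{Lower Bound}\label{Sec:Capacity:Bound}

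Let $r_1\ge0$ be a constant, and let $R\ge0$ be a random variable with an arbitrary distribution $f_R$, which need not have a density. The input process of \cite[Sec.~IV-D]{agrell14} is
\begin{align}\label{eq:input}
X_k = R_k e^{\jmath\Phi_k},\quad k\in\mathbb{Z}.
\end{align}
Here, $R_k$ has distribution $f_R$ if $L$ divides $k$, and $R_k=r_1$ otherwise. The phases $\Phi_k$ are uniform on $[0,2\pi)$, and all amplitudes and phases are independent. We abbreviate
\begin{align*}
V \triangleq \rho(2Nr_1^2+R^2).
\end{align*}

\begin{theorem}\label{th:main}
Suppose that
\begin{align}\label{eq:budget}
\frac{2Nr_1^2+\E[R^2]}{L}\le P .
\end{align}
Suppose also that $\PASE>0$ or, more generally, that $V>0$ almost surely and the quantity $B$ below is well defined in $[-\infty,\infty]$. Then the capacity of \eqref{eq:channel} under the constraint \eqref{eq:power} satisfies
\begin{align}\label{eq:bound}
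C \ge B \triangleq -\frac{\E[\log_2 f_{\bU}(\bU)]}{L}-\E[\log_2(eV)],
\end{align}
where $\bU=[U_{-N},\ldots,U_N]$ has the following probability density on $[0,\infty)^L$:
\begin{multline}\label{eq:fU}
f_{\bU}(\bu) \triangleq \E\Biggl[\frac{1}{V^{L}}\exp\Biggl(-\frac{\sum_{k=-N}^N u_k+2Nr_1^2+R^2}{V}\Biggr)\\
\cdot I_0\biggl(\frac{2R\sqrt{u_0}}{V}\biggr)\prod_{0<|k|\le N} I_0\biggl(\frac{2r_1\sqrt{u_k}}{V}\biggr)\Biggr].
\end{multline}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

With equality in \eqref{eq:budget}, this is \cite[Theorem~3]{agrell14}, with the integrals against $f_R$ written as expectations.

\begin{remark}
If $\PASE>0$, then $B$ is indeed well defined. We have $V\ge\PASE$ and $\E[R^2]<\infty$, so the second expectation in \eqref{eq:bound} is finite. The first exists because $f_{\bU}\le\PASE^{-L}$, by \eqref{eq:average} in the Appendix.
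\end{remark}

\begin{remark}
Because \eqref{eq:budget} is an inequality, a bound computed at one power holds at all higher powers. In \cite[Sec.~IV-E]{agrell14}, this extension is made in a separate step, by appeal to \cite{agrell15}.
\end{remark}

\subsection{Two Special Cases}\label{Sec:Capacity:Cases}

Let $\PASE>0$ and $P>0$. First, take $N=0$ and $\eta=0$, and let $R^2$ be exponential with mean $P$. Then $U_0$ is exponential with mean $P+\PASE$, and $B=\log_2(1+P/\PASE)$. Theorem~\ref{th:main} thus includes the direct part of the coding theorem for the additive white Gaussian noise (AWGN) channel, so every proof of it must either contain or cite a coding argument.

Second, let $N$ and $\eta$ be arbitrary and take $R=r_1>0$. Under the input \eqref{eq:input}, the channel is then an AWGN channel with noise variance $\PASE+\eta r_1^6$, and $B$ is the mutual information of a uniform ring of radius $r_1$ on that channel. This number is positive and depends on neither $N$ nor $P$. It bounds the capacity from below for all $P\ge r_1^2$, which recovers the conclusion of \cite{agrell14} that the capacity does not vanish at high power, however long the finite memory is.

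\section{Discussion and Conclusions}\label{Sec:Conclusions}

We have derived the lower bound of \cite{agrell14} from the definition of capacity. The proof has two parts, and each replaces a different portion of the original argument.

The first part replaces \cite[Appendix~D]{agrell14}. A single phase average, \eqref{eq:average}, identifies the density of the output, the density of its squared magnitudes, and the normalization of the likelihood ratio. This makes the Gaussian entropy formula, the Lapidoth--Moser identity, and the noncentral chi-square law unnecessary. The left-hand side of \eqref{eq:right} is the mutual information of one block, so a reader who grants the achievability of that mutual information, as \cite{agrell14} does, can stop there.

The second part replaces the capacity formula for channels with memory. It needs no information-stability hypothesis, and it meets the equality constraint \eqref{eq:power} by keeping a small fraction of each codeword free of data. That fraction both provides room for fluctuations in the energy of the data symbols and absorbs the energy left over. As a result, $f_R$ never has to be truncated or rescaled, and no moment of $R$ beyond the second is needed. This suits the heavy-tailed distributions used in \cite{agrell14}.

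Neither part uses the cubic form of $\rho$. The same proof applies to any positive measurable function of the window energy for which $B$ is well defined. It gives no upper bound on the capacity, and we make no claim that \eqref{eq:bound} is tight.

\appendix[Proof of Theorem~\ref{th:main}]

\subsection{The Likelihood Ratio}

Apply the input \eqref{eq:input} to the channel. Let $\bX_l\triangleq[X_{lL-N},\ldots,X_{lL+N}]$ be the $l$th input block, and define $\bY_l$ and $\bZ_l$ in the same way. If time $k$ lies in block $l$, then $lL$ is the only multiple of $L$ among $k-N,\ldots,k+N$. The energy in this window is therefore $2Nr_1^2+R_{lL}^2=\|\bX_l\|^2$, and
\begin{align}\label{eq:block}
\bY_l=\bX_l+\bZ_l\sqrt{\rho(\|\bX_l\|^2)} .
\end{align}
Thus the pairs $(\bX_l,\bY_l)$ are i.i.d. We take $R=R_0$, so that $V=\rho(\|\bX_0\|^2)$. Given $\bX_0=\bx$, the density of $\bY_0$ is $\pi^{-L}w(\bx,\by)$, where
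\begin{align*}
w(\bx,\by)\triangleq\frac{1}{\rho(\|\bx\|^2)^{L}}\exp\biggl(-\frac{\|\by-\bx\|^2}{\rho(\|\bx\|^2)}\biggr).
\end{align*}

In $w(\bX_0,\by)$, expand
\begin{align*}
|y_k-X_k|^2=|y_k|^2+R_k^2-2R_k|y_k|\cos(\Phi_k-\arg y_k).
\end{align*}
Since $V$ does not depend on the phases, averaging over $\Phi_k$ turns the $k$th cosine term into the factor $I_0(2R_k|y_k|/V)$, by \eqref{eq:bessel}. The remaining average over $R$ is \eqref{eq:fU}, that is,
\begin{align}\label{eq:average}
\E[w(\bX_0,\by)]=f_{\bU}(|\by|^2).
\end{align}
Hence $\bY_0$ has density $\pi^{-L}f_{\bU}(|\by|^2)$. The annulus $a\le|y_k|^2\le b$ has area $\pi(b-a)$, so $\bU\triangleq|\bY_0|^2$ has density $f_{\bU}$.

Now let $\lambda(\bx,\by)\triangleq w(\bx,\by)/f_{\bU}(|\by|^2)$, whose denominator is positive and almost everywhere finite. Then
\begin{align}
\E[\lambda(\bX_0,\by)]&=1\quad\text{for almost every $\by$},\label{eq:wrong}\\
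\E[\log_2\lambda(\bX_0,\bY_0)]&=LB.\label{eq:right}
\end{align}
Indeed, \eqref{eq:wrong} restates \eqref{eq:average}. For \eqref{eq:right}, note that \eqref{eq:block} gives $w(\bX_0,\bY_0)=V^{-L}\exp(-\|\bZ_0\|^2)$, and that $\E[\|\bZ_0\|^2]=L$.

\subsection{The Code}

As $C\ge0$, we may assume that $B>0$. Fix a rate $\beta\in(0,B)$, and choose $\alpha\in(0,1)$ with $\beta<\alpha B$. For large $n$, let
\begin{align*}
M=\lceil 2^{n\beta}\rceil,\quad m=\lfloor\alpha n/L\rfloor,\quad t=mL+2N<n .
\end{align*}

For each message $j\in\{1,\ldots,M\}$, draw an independent copy $\{X_k^{(j)}\}$ of the process \eqref{eq:input}. Its codeword is $X_1^{(j)},\ldots,X_t^{(j)}$, followed by $n-t$ equal nonnegative symbols that bring the energy to exactly $nP$. If the first $t$ symbols already have energy above $nP$, we call $j$ \emph{overloaded} and use $[\sqrt P,\ldots,\sqrt P]$ instead. In either case, \eqref{eq:power} holds. The decoder computes
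\begin{align*}
\Lambda_i\triangleq\prod_{l=1}^m\lambda(\bX_l^{(i)},\bY_l),\quad i=1,\ldots,M,
\end{align*}
and returns the first $i$ with $\Lambda_i>nM$, or $1$ if there is none.

Suppose that $j$ is sent. The blocks $\bY_1,\ldots,\bY_m$ depend only on the inputs at times $1,\ldots,t$ and on the noise. Unless $j$ is overloaded, they are therefore given by \eqref{eq:block} with $\bX_l=\bX_l^{(j)}$. We count overload as an error, and may then take \eqref{eq:block} as the definition of $\bY_l$ for all outcomes. An error requires one of three events.

\begin{enumerate}
\item \emph{Message $j$ is overloaded.} Its first $t$ symbols have energy $2Nr_1^2+\sum_{l=1}^m\|\bX_l^{(j)}\|^2$. By \eqref{eq:budget} and the law of large numbers, this energy divided by $n$ converges in probability to a constant that is at most $\alpha P$. The probability of overload thus tends to zero. (If $P=0$, the energy is zero almost surely.)

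\item \emph{$\Lambda_j\le nM$.} By \eqref{eq:right} and the law of large numbers, which also applies if $B=\infty$, we have $n^{-1}\log_2\Lambda_j\to\alpha B$ in probability. Since $n^{-1}\log_2(nM)\to\beta<\alpha B$, the probability of this event also tends to zero.

\item \emph{$\Lambda_i>nM$ for some $i\ne j$.} The blocks $\bX_l^{(i)}$ are independent of one another and of $(\bY_1,\ldots,\bY_m)$, so \eqref{eq:wrong} gives $\E[\Lambda_i]=1$. By Markov's inequality and the union bound, this event has probability at most $(M-1)/(nM)<1/n$.
\end{enumerate}

None of the three probabilities depends on $j$. The error probability, averaged over the messages and the random draws, therefore tends to zero, and for each $n$ some realization of the draws does at least as well as this average. Hence $C\ge\beta$. As $\beta\in(0,B)$ was arbitrary, $C\ge B$. \hfill$\blacksquare$

\end{document}
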